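# A Fixed-Parameter Modified Lagrangian Algorithm with R-Superlinear Convergence for Degenerate Convex Analytic Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A new multiplier rule is given for the exponential modified Lagrangian function (MLF) of a minimax problem with inequality constraints. The controlling parameter is arbitrary and is never changed. Suppose that the data are convex and analytic or semialgebraic, the objective functions are coercive, and a Lagrange multiplier exists. Then, for some $\sigma>1$ and all large $k$, the error after $k$ exact minimizations of the MLF is at most $\exp(-\sigma^k)$. No second order condition, strict complementarity, linear independence or uniqueness is needed. The proof gives a method with the same rate for every finite, coercive, locally subanalytic convex function that is known only through values and subgradients.

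**AMS Subject Classification:** 90C47, 90C25, 65K05, 32B20

**Key Words:** modified Lagrangian function, minimax problems, fixed controlling parameter, superlinear convergence, degeneracy, subanalytic functions

## 1. Introduction

We study the problem

$$\min\ F(x)=\max_{1\le i\le m}f_i(x)\qquad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,l,\tag{1}$$

where $f_i,g_j:\mathbb R^n\to\mathbb R$ are convex. He and Zhao [9] proposed to solve minimax problems by repeated unconstrained minimization of the MLF

$$G(x,u,v,z,t)=t\Big(\sum_{i=1}^m u_ie^{(f_i(x)-z)/t}+\sum_{j=1}^l v_je^{g_j(x)/t}\Big),\qquad t>0,\tag{2}$$

which is related to the functions of Polyak [16] and Tseng and Bertsekas [20]. They had two aims: superlinear convergence, and a controlling parameter $t$ that need not be small. Their algorithm, however, sends $t$ to zero geometrically. Their theorem also cannot be used as stated, because its Kuhn–Tucker condition is a nontrivial linear relation among gradients that it assumes independent. Nothing below depends on that theorem.

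The two aims are hard to combine. With the usual multiplier update, superlinear rates are proved by letting the penalty become infinite, under a second order condition or an error bound; see Rockafellar [18] and Fernández and Solodov [7]. The recent fast rates of Laude [11], which cover a proximal exponential method, rest on metric subregularity. Newton updates of the multipliers are superlinear with a fixed parameter, but their analysis assumes nondegeneracy and second order sufficiency; see Bertsekas [1] and Chen, Zhu and Zhao [4].

For fixed $t$, a minimization of (2) gives one value and one supergradient of a concave dual function. The difficulty is therefore part of the old problem of superlinear convergence in nonsmooth convex minimization [13]. The $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal [12] is superlinear in its serious steps, under second order and transversality conditions. The superlinear method of Charisopoulos and Davis [3] needs sharp growth and the optimal value. Davis and Jiang [5] obtain a nearly linear rate under quadratic growth and a smooth substructure.

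We show that for subanalytic convex functions these regularity conditions can all be dropped. Theorem 1 gives one deterministic method that minimizes every finite, coercive, locally subanalytic convex function with error at most $\exp(-\sigma^k)$ after $k$ evaluations, for some $\sigma>1$ and all large $k$. Theorem 2 deduces the same rate for (1), with any fixed $t$ and $z$. It assumes that the data are convex and locally subanalytic, the $f_i$ are coercive, and a multiplier exists. To our knowledge, no superlinear rate was known in either setting at this generality.

These are asymptotic R-rates in exact arithmetic. The number $\sigma$ depends on the problem and may be very close to one.

The idea is that the small level sets of such a function are almost affine images of one another. The affine flow relating them can be found from linear equations in the observed values and subgradients. Following it for a long time replaces a long run of cutting plane steps.

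Several ingredients have earlier sources. Fitting Euler's identity to a homogeneous model is due to Jacobson and Oksman [10]. A mixed homogeneous leading term for smooth convex functions of finite type was found by Schulz [19]. The ellipsoid rounding [8] and the recovery of primal points from certificates [14] are standard. The new step is to fit a general affine field to a finite hierarchy of limit functions, and to prove that every solution of the fitting equations transports the level sets correctly.

Section 2 derives the dual properties of the MLF and states the algorithm. Section 3 proves the convergence results, and Section 4 gives examples.

We use the following notation. $\mathbb B$ is the closed unit ball of $\mathbb R^N$, $e_i$ is the $i$-th unit vector, and $a_+=\max\{a,0\}$. Affine maps are written as $(N+1)\times(N+1)$ matrices acting on $(y,1)$. An affine vector field $W$ is such a matrix with zero last row, and $e^{\tau W}$ is its flow. For an affine map $T$ put

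$$[T]=\max\Big\{1,\ \max_{y\in\mathbb B}|Ty|\Big\}.$$

The Lipschitz constant of $T$ is at most $[T]$. Since $T(ry)=\frac{r+1}2T(y)-\frac{r-1}2T(-y)$, we have $T(r\mathbb B)\subset r[T]\mathbb B$ for $r\ge1$. Hence $[T_1T_2]\le[T_1][T_2]$.

## 2. The Dual Properties of the MLF and the Algorithm

"Subanalytic" means globally subanalytic. We call a function *tame* if its restriction to every closed ball is subanalytic. Analytic functions and semialgebraic functions are tame. The following conditions will be used.

(a) The functions $f_i$ and $g_j$ are finite and convex.

(b) Each $f_i$ is coercive, that is, $f_i(x)\to\infty$ as $|x|\to\infty$.

(c) Problem (1) is feasible, with optimal value $F^*$, and there is $v^*\ge0$ such that $F+\sum_jv_j^*g_j\ge F^*$ on $\mathbb R^n$.

(d) The functions $f_i$ and $g_j$ are tame.

**Remark 1.** If (1) has a solution with $|x|\le R$, then (b) can be arranged by adding $(|x|^2-R^2)_+^3$ to every $f_i$. This preserves (a), (c), (d) and twice continuous differentiability. The new solutions are the old solutions in the ball.

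**Lemma 1.** (see [2] and [6, Section 4]) *Subanalytic sets are closed under finite Boolean operations, products and projections. A subanalytic family of nonempty sets has a subanalytic selection. Moreover:*

*(i) A subanalytic function of $\epsilon>0$ is, near zero, a convergent Laurent series in $\epsilon^{1/p}$ with finitely many negative powers, for some integer $p\ge1$.*

*(ii) If $H(y,\epsilon)$ is subanalytic, the leading exponents at zero of the functions $H(y,\cdot)$ form a finite set.*

*(iii) A subanalytic function on an open set is $C^1$ on an open subset of full measure.*

*(iv) If $H_1,H_2$ are continuous and subanalytic on a compact set and have the same zeros, then $|H_1|\le C|H_2|^c$ for some $C,c>0$.*

**Lemma 2.** (see [8, Section 3.3]) *Let $N\ge2$ and let $A$ be an affine bijection. Let $H$ be a closed half-space whose interior does not contain $A(\frac1{2N}\mathbb B)$. Then $A(\mathbb B)\cap H$ lies in an explicit ellipsoid of volume at most $e^{-c_1/N}\operatorname{vol}A(\mathbb B)$, where $c_1>0$ is an absolute constant.*

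Fix $t>0$ and $z\in\mathbb R$. Put

$$E_i(x)=e^{(f_i(x)-z)/t},\qquad C_j(x)=e^{g_j(x)/t}-1,\qquad \zeta^*=e^{(F^*-z)/t}.$$

Identify the affine space $\{w=(u,v):\sum_iu_i=1\}$ with $\mathbb R^N$, where $N=m+l-1$. By repeating $f_1$ if necessary, assume $N\ge2$. The function

$$L(x,w)=\frac1tG(x,u,v,z,t)-\sum_jv_j=\sum_iu_iE_i(x)+\sum_jv_jC_j(x)$$

is affine in $w$ and has the same minimizers in $x$ as the MLF.

For $b\ge1$ let $\Lambda=\{w:u\ge0,\ 0\le v_j\le b\}$, and let $w^0$ be its barycenter. Define

$$\gamma(w)=\min\{s\ge1:\ w^0+(w-w^0)/s\in\Lambda\},\qquad \pi(w)=w^0+(w-w^0)/\gamma(w).$$

The function $\gamma$ is convex and polyhedral. Take $M\ge1+\max_{w\in\Lambda}L(0,w)$ and put $X=\{x:L(x,w^0)\le M\}$. Finally, set

$$\psi_x(w)=-L(x,w)+(\gamma(w)-1)\big(M-L(x,w^0)\big),\qquad \psi(w)=\max_{x\in X}\psi_x(w).\tag{3}$$

An *evaluation* of a convex function $\psi$ at $w$ returns $\psi(w)$ and an arbitrary subgradient $\xi$. The affine minorant $\psi(w)+\langle\xi,\cdot-w\rangle$ is called a *cut*.

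**Proposition 1.** *Assume (a)–(c).*

*(i) For $w\in\Lambda$ the MLF has minimizers, and they lie in a bounded set independent of $w$ and $M$.*

*(ii) The function $\psi$ is finite, convex and coercive. Under (d) it is tame.*

*(iii) Let $x$ minimize the MLF with multipliers $\pi(w)$, and suppose $x\in X$. Then $\psi(w)=\psi_x(w)\ge-\zeta^*$. Every subgradient of $\psi_x$ at $w$ gives a cut of $\psi$, and this cut is at most $-L(x,\cdot)$ on $\Lambda$.*

*Proof.* On $\Lambda$ we have $L(x,w)\ge\min_iE_i(x)-lb$, and $L(0,w)$ is bounded. This proves (i) and shows that $X$ is compact. Also $0\in X$.

Each $\psi_x$ with $x\in X$ is convex, so $\psi$ is finite and convex. Under (d), the set $X$ and the restrictions of $E_i,C_j$ to $X$ are subanalytic, so $\psi$ is tame. Since $w=\gamma\pi(w)-(\gamma-1)w^0$ with $\gamma=\gamma(w)$, we have

$$\psi_x(w)=(\gamma-1)M-\gamma L(x,\pi(w))=-L(x,\pi(w))+(\gamma-1)\big(M-L(x,\pi(w))\big).\tag{4}$$

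Taking $x=0$ gives $\psi(w)\ge\gamma(w)-M$, so $\psi$ is coercive.

In (iii), the first equality in (4) shows that $x$ attains the maximum in (3). Moreover $L(x,\pi(w))\le L(0,\pi(w))<M$. Comparison with a solution of (1) gives $L(x,\pi(w))\le\zeta^*$. Thus $\psi(w)\ge-\zeta^*$ by the second equality. The cut is a minorant of $\psi_x$, and $\psi_x=-L(x,\cdot)$ on $\Lambda$. □

We measure errors by $\operatorname{err}(x)=\max\{|F(x)-F^*|,g_1(x),\dots,g_l(x)\}$.

**Proposition 2.** *Assume (a)–(c). Let the cuts $\ell_s$ come from minimizers $x_s$ as in Proposition 1(iii), and let $\alpha$ be a value of $\psi$ observed in this way. Suppose that a convex combination satisfies $\sum_s\theta_s\ell_s\ge\alpha-\epsilon$ on $\mathbb R^N$. Put $\bar x=\sum_s\theta_sx_s$. If $b\ge1+\zeta^*\|v^*\|_\infty$, then*

$$\sum_jC_j(\bar x)_+\le\epsilon.\tag{5}$$

*For any $b$, inequality (5) implies $\operatorname{err}(\bar x)\le t\max\{1,1/\zeta^*,\|v^*\|_\infty\}\,\epsilon$.*

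*Proof.* For $w\in\Lambda$, convexity gives $L(\bar x,w)\le-\sum_s\theta_s\ell_s(w)\le\zeta^*+\epsilon$. Maximizing over $\Lambda$, we obtain

$$\max_iE_i(\bar x)+b\sum_jC_j(\bar x)_+\le\zeta^*+\epsilon.$$

On the other hand, $e^s\ge1+s$ and (c) give

$$\max_iE_i(\bar x)\ge\zeta^*\Big(1+\frac{F(\bar x)-F^*}t\Big)\ge\zeta^*-\zeta^*\sum_jv_j^*C_j(\bar x).$$

These inequalities prove (5) for the stated $b$. They also give $F(\bar x)-F^*\le t\epsilon/\zeta^*$ for every $b$. If (5) holds, then $\sum_jg_j(\bar x)_+\le t\epsilon$, and (c) gives $F(\bar x)-F^*\ge-t\|v^*\|_\infty\epsilon$. □

We now describe a method for an arbitrary finite coercive convex function $\psi$ on $\mathbb R^N$, $N\ge2$. Write

$$\psi^*=\min\psi,\qquad K_\epsilon=\{\psi\le\psi^*+\epsilon\},\qquad \kappa=2N^2,\qquad \mu_0=(2N)^5.$$

For a minimizer $w^*$, convexity gives

$$(1-\theta)w^*+\theta K_\epsilon\subset K_{\theta\epsilon},\qquad 0<\theta\le1.\tag{6}$$

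Let $A$ be an affine bijection. The pair $(A,\epsilon)$ is *$\mu$-admissible* if $A^{-1}K_\epsilon$ contains a ball of radius $1/\mu$ and lies in $\mu\mathbb B$. A triple $(A,\alpha,\epsilon)$ is *certified* if:

- $\alpha$ is an observed value of $\psi$;
- a convex combination of observed cuts is at least $\alpha-\epsilon$ everywhere;
- $A(\mathbb B)\subset\{\psi\le\alpha+\epsilon\}\subset A(\kappa\mathbb B)$.

A certified triple satisfies

$$0\le\alpha-\psi^*\le\epsilon,\qquad A(\mathbb B)\subset K_{2\epsilon},\qquad K_\epsilon\subset A(\kappa\mathbb B).\tag{7}$$

**Procedure 1** (certification of $(A,\epsilon)$ with parameter $\mu\ge1$). Let $\mathcal E=A(4\kappa\mu\mathbb B)$. Let $Q$ be the least integer with $e^{-c_1Q/N}<(8\kappa\mu^2)^{-N}$.

*Step 1.* Starting from $\mathcal E$, make $Q$ central cut steps of the ellipsoid method for $\min_{\mathcal E}\psi$. Use a separating hyperplane when the center is outside $\mathcal E$, and a subgradient otherwise. End early at a zero subgradient. Let $\alpha$ be the least value observed. Fail unless the maximum of the cuts is at least $\alpha-\epsilon$ on $\mathcal E$.

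*Step 2.* Start again from $\mathcal E$. Write the current ellipsoid as $A^+(\kappa\mathbb B)$, and evaluate $\psi$ at the $2N$ points $A^+(\pm Ne_i)$. If all values are at most $\alpha+\epsilon$, go to Step 3. Otherwise take the cut $\ell$ at a violating point, apply Lemma 2 to $\{\ell\le\alpha+\epsilon\}$, and repeat with the new ellipsoid. Fail after $Q$ reductions.

*Step 3.* Return $(A^+,\alpha,\epsilon)$ if $A^+(\kappa\mathbb B)\subset\operatorname{int}\mathcal E$. Otherwise fail.

**Proposition 3.** *Procedure 1 uses $O(N^3\log(N\mu))$ evaluations. Every triple it returns is certified. It does not fail if $(A,\epsilon)$ is $\mu$-admissible.*

*Proof.* The count follows from $Q=O(N^2\log(N\mu))$.

Suppose a triple is returned. Let $\check\psi$ be the maximum of all the cuts, and put $\check K=\{\check\psi\le\alpha+\epsilon\}$. This convex set meets $\mathcal E$, and
$$\check K\cap\mathcal E\subset A^+(\kappa\mathbb B)\subset\operatorname{int}\mathcal E.$$
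By connectedness, $\check K\subset A^+(\kappa\mathbb B)$. With the test in Step 1, this gives $\check\psi\ge\alpha-\epsilon$ everywhere. Linear programming duality supplies the required convex combination. The convex hull of the last $2N$ points contains $A^+(\mathbb B)$, so the triple is certified.

Now let the pair be admissible. Step 1 discards no point of $\mathcal E$ at which all its cuts are less than $\alpha$. Suppose they were all less than $\alpha-\epsilon$ at some $\bar w\in\mathcal E$. Then no zero subgradient occurred, and the last ellipsoid contains $(\bar w+K_\epsilon)/2$. This set has volume at least $(8\kappa\mu^2)^{-N}\operatorname{vol}\mathcal E$, contradicting the choice of $Q$. So Step 1 succeeds, and $\alpha\le\psi^*+\epsilon$.

Every ellipsoid in Step 2 contains $K_\epsilon$, so fewer than $Q$ reductions occur. At the end, (6) gives $A^+(\mathbb B)\subset K_{2\epsilon}\subset A(3\mu\mathbb B)$. Hence $A^+(\kappa\mathbb B)\subset A(3\kappa\mu\mathbb B)$, and Step 3 succeeds. □

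The next procedure produces the fast steps. Let $S=2(N^2+N+1)$. A *sample* is an $S$-tuple $(y_1,\dots,y_S)$ of points of $4N^3\mathbb B$.

**Procedure 2** (extrapolation). The input is a certified triple $(A,\alpha,\epsilon)$ with $\epsilon<1$, a sample, and an integer $\nu\ge1$. Put $\delta=\epsilon^{1/\nu}$ and $\tau=\nu^{-2}\log(1/\epsilon)$.

*Step 1.* Evaluate the function $y\mapsto(\psi(Ay)-\alpha)/\epsilon$ at each $y_i$, obtaining a value $a_i$ and a subgradient $\xi_i$. Call $i$ *inner* if $a_i\le1/\delta$, and *outer* otherwise.

*Step 2.* Find the affine field $W$ and number $\beta$ of least joint Euclidean norm such that

$$|\langle\xi_i,W(y_i)\rangle-a_i+\beta|\le\delta\qquad\text{for inner }i,\tag{8a}$$

$$\left|\frac{\langle\xi_i,W(y_i)\rangle}{a_i}-\frac{\langle\xi_{i'},W(y_{i'})\rangle}{a_{i'}}\right|\le\delta\qquad\text{for outer }i,i'\text{ with }\delta\le\frac{a_i}{a_{i'}}\le\frac1\delta.\tag{8b}$$

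Fail if these linear inequalities are inconsistent.

*Step 3.* Return the pair $(Ae^{-\tau W},\,e^{-\tau}\epsilon)$.

Fix once and for all a dense sequence of samples. For $r\ge1$, let $2^{\nu(r)-1}$ be the largest power of two dividing $r$.

**Algorithm 1.**

*Step 1.* Apply Procedure 1 to $(I,1/2)$ with $\mu=2,4,8,\dots$ until it returns a triple $(A,\alpha,\epsilon)$. Set $r=1$.

*Step 2.* Apply Procedure 2 with $\nu=\nu(r)$ to each of the first $\nu(r)$ samples.

*Step 3.* Apply Procedure 1 with $\mu=\mu_0$ to $(A,\epsilon/2)$ and to every pair returned in Step 2. Replace $(A,\alpha,\epsilon)$ by a returned triple with the smallest last component.

*Step 4.* Increase $r$ by one and return to Step 2.

One pass through Steps 2–4 is called a *round*. The multiplier method for (1) is as follows.

**Algorithm 2.**

*Step 1.* Fix any $t>0$ and $z\in\mathbb R$. Set $b=1$.

*Step 2.* Set $M=1+\max_{w\in\Lambda}L(0,w)$.

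*Step 3.* Run Algorithm 1 on the function (3). To evaluate it at $w$, minimize the MLF over $\mathbb R^n$ with multipliers $\pi(w)$ and use Proposition 1(iii). If the minimizer is outside $X$, double $M$ and restart Step 3.

*Step 4.* After each round, form $\bar x$ from the current certified triple as in Proposition 2. If (5) holds, output $\bar x$ and continue the run. Otherwise double $b$ and go to Step 2.

The multiplier rule uses no derivatives of $f_i$ or $g_j$, and no prior bound on the multipliers or the optimal value.

## 3. Convergence Results

In Lemmas 3–6, $\psi$ is finite, convex, coercive and tame. Subtracting a constant, we assume $\psi^*=0$. By John's ellipsoid theorem and subanalytic selection, there are affine bijections $A_\epsilon$, subanalytic in $\epsilon\in(0,1]$, with

$$A_\epsilon(\mathbb B)\subset K_\epsilon\subset A_\epsilon(N\mathbb B).\tag{9}$$

They are used only in the analysis.

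**Lemma 3.** *For $s$ near $1$, the limit $\Gamma(s)=\lim_{\epsilon\downarrow0}A_\epsilon^{-1}A_{s\epsilon}$ exists and is analytic in $s$. The affine field $V=\Gamma'(1)$ satisfies, for some $c>0$,*

$$V_\epsilon:=\epsilon A_\epsilon^{-1}\frac{dA_\epsilon}{d\epsilon}=V+O(\epsilon^c).\tag{10}$$

*Proof.* Apply Lemma 1(i) to the entries of $A_\epsilon$ and $A_\epsilon^{-1}$. This gives

$$A_\epsilon^{-1}A_{s\epsilon}=\sum_{i\ge-i_0}\Gamma_i(s)\epsilon^{i/p}.$$

After multiplication by $\epsilon^{i_0/p}$, the sum is analytic in $(s,\epsilon^{1/p})$ near $(1,0)$.

For $s\le1$ we have $A_{s\epsilon}(\mathbb B)\subset K_\epsilon\subset A_\epsilon(N\mathbb B)$, so the left side is bounded. Thus $\Gamma_i(s)=0$ for $i<0$ and $s\le1$ near $1$. By analyticity these coefficients vanish for all $s$ near $1$. The sum itself is therefore analytic in $(s,\epsilon^{1/p})$. Differentiation at $s=1$ gives (10). □

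The rescaled function $\psi(A_\epsilon y)/\epsilon$ may tend to infinity on an open set. For this reason we need several limits.

Let $\Omega$ be the open ball of radius $2N$ about the origin. The points $A_\epsilon y$ with $y\in\Omega$ stay in a bounded set, so $\psi(A_\epsilon y)$ is subanalytic in $(y,\epsilon)$. By Lemma 1(ii), it has finitely many leading exponents. Let $q_1<\dots<q_J$ be those less than $1$, where $J=0$ is allowed, and put $q_{J+1}=1$. For $j=1,\dots,J+1$ define

$$h_j(y)=\lim_{\epsilon\downarrow0}\epsilon^{-q_j}\psi(A_\epsilon y)\in[0,\infty],\qquad U_j=\operatorname{int}\{y\in\Omega:h_j(y)<\infty\}.$$

Each $h_j$ is convex, and it is locally Lipschitz and subanalytic on $U_j$. By the choice of the exponents,

$$U_1=\Omega,\qquad U_{j+1}=\operatorname{int}\{h_j=0\}\quad(j\le J).\tag{11}$$

Write $h=h_{J+1}$ and $U=U_{J+1}$. For $j\le J$, let $O_j$ be the open set of points of $U_j$ near which $h_j$ is positive and $C^1$. Let $O_{J+1}$ be the open set of points of $U$ near which $h$ is $C^1$.

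Boundaries of convex sets have measure zero. Hence, by Lemma 1(iii), almost every point of $U_j$ lies in $O_j\cup U_{j+1}$ when $j\le J$. Almost every point of $U$ lies in $O_{J+1}$.

The *limit equations* for an affine field $W$ and a number $\beta$ are

$$\langle\nabla h(y),W(y)\rangle=h(y)-\beta,\qquad y\in O_{J+1},\tag{12a}$$

$$\frac{\langle\nabla h_j(y),W(y)\rangle}{h_j(y)}=\frac{\langle\nabla h_j(y'),W(y')\rangle}{h_j(y')},\qquad y,y'\in O_j,\quad j\le J.\tag{12b}$$

**Lemma 4.** *(i) The pair $(V,0)$ solves (12).*

*(ii) On each closed ball contained in $O_j$, the values and all subgradients of $\epsilon^{-q_j}\psi\circ A_\epsilon$ differ from $h_j$ and $\nabla h_j$ by $O(\epsilon^c)$, uniformly, for some $c>0$.*

*Proof.* Pointwise convergence of finite convex functions on an open convex set is locally uniform [17, Theorem 10.8]. For $y\in U_j$ and $s$ near $1$, we therefore have

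$$h_j(\Gamma(s)y)=\lim_{\epsilon\downarrow0}\epsilon^{-q_j}\psi\big(A_\epsilon(A_\epsilon^{-1}A_{s\epsilon}y)\big)=s^{q_j}h_j(y).$$

Differentiation at $s=1$ gives $\langle\nabla h_j,V\rangle=q_jh_j$ on $O_j$. This proves (i).

In (ii), the supremum of the differences tends to zero by [17, Theorems 10.8 and 24.5] and the continuity of $\nabla h_j$. This supremum is subanalytic in $\epsilon$, so Lemma 1(i) gives the rate. □

The limit equations need not determine $V$. The next lemma shows that every solution is equally useful.

**Lemma 5.** *Let $(W,\beta)$ solve (12), and let $\tau\ge0$. Then $T=e^{\tau V}e^{-\tau W}$ satisfies $[T]\le3N^2$ and $[T^{-1}]\le3N^2$.*

*Proof.* Put $D_s=\{y\in U:h(y)<s\}$. By (9), $D_1\subset N\mathbb B$.

For a minimizer $w^*$, the bounded subanalytic curve $A_\epsilon^{-1}w^*$ has a limit $y^*$. By (6) and (9), for $0<\theta\le1$ we have $h\le\theta$ on the open ball of radius $\theta$ about $(1-\theta)y^*$. Consequently $\inf_Uh=0$, and $D_1$ contains a closed ball of radius $1/2$.

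By (12b), for each $j\le J$ there is a constant $\lambda_j$ such that $\langle\nabla h_j,W\rangle=\lambda_jh_j$ on $O_j$. Both sides vanish on $U_{j+1}$, so the identity holds almost everywhere on $U_j$. Since $h_j$ is locally Lipschitz, Fubini's theorem and continuity give

$$h_j(e^{sW}y)=e^{\lambda_js}h_j(y)\tag{13}$$

along every orbit segment contained in $U_j$. In the same way, (12a) gives

$$h(e^{sW}y)-\beta=e^s(h(y)-\beta)\tag{14}$$

along every orbit segment contained in $U$.

We claim that a compact orbit segment in $\Omega$ which meets $U_j$ lies entirely in $U_j$. This is clear for $j=1$. Suppose it holds for some $j\le J$, and let the segment pass through $y\in U_{j+1}$. The segments through nearby points of $U_{j+1}$, over the same time interval, also lie in $\Omega$. They therefore lie in $U_j$, and $h_j$ vanishes on them by (13). Thus $h_j$ vanishes near every point of the original segment. By (11), that segment lies in $U_{j+1}$, which proves the claim.

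There is $s_0>0$ such that all orbits from $D_1$ stay in $\Omega$ for $|s|\le s_0$. By the claim, (14) applies to them. Letting $h(y)\downarrow0$ gives $\beta(1-e^s)\ge0$ for both signs of $s$. Hence $\beta=0$.

An orbit cannot leave $\Omega$ while it is in $D_1\subset N\mathbb B$. Applying (14) in both time directions, we obtain

$$e^{-\tau W}D_1=D_{e^{-\tau}}\qquad(\tau\ge0).$$

The same identity holds for $V$, so $T$ and $T^{-1}$ preserve $D_1$.

Choose a map $Hy=y_0+y/2$ with $H(\mathbb B)\subset D_1$. Then
$$[T^{\pm1}]\le[T^{\pm1}H][H^{-1}]\le2N(N+1)\le3N^2.\qquad\square$$

For a certified triple $(A,\alpha,\epsilon)$ with $\epsilon<1$, put $P=A_\epsilon^{-1}A$. From (6), (7) and (9),

$$[P]\le3N,\qquad[P^{-1}]\le2N^2.\tag{15}$$

**Lemma 6.** *There exist points $p_1,\dots,p_S\in\Omega$, a radius $\rho>0$ and an integer $\nu_0$ with the following property. For each $\nu\ge\nu_0$ there is $\epsilon_\nu>0$ such that Procedure 2 returns a $\mu_0$-admissible pair whenever*

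$$\epsilon\le\epsilon_\nu\qquad\text{and}\qquad|Py_i-p_i|\le\rho,\quad i=1,\dots,S.$$

*Proof.* The system (12) is linear and consistent, with $N^2+N+1$ unknowns. Choose a maximal linearly independent subsystem. It has the same solution set, which we call $\mathcal S$. List its points, once for each occurrence, and repeat points to obtain $p_1,\dots,p_S$.

Choose $\rho$ so small that each ball $p_i+\rho\mathbb B$ lies in the same set $O_j$ as its center. Require also that the subsystem remain uniformly linearly independent when its points move in these balls. After such a move it is still a maximal independent subsystem of (12). Its solution set is therefore still $\mathcal S$, and the distance of any pair from $\mathcal S$ is at most a constant times its residual.

Take $c>0$ valid in (10) and in Lemma 4(ii) for all these balls, with $c\le q_{j+1}-q_j$ for $j\le J$. Let $\nu>1/c$, so that $\epsilon^c=o(\delta)$. The constants below do not depend on $\nu$, the triple or the sample.

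We first identify the inequalities (8). If $Py_i\in O_{J+1}$, then

$$a_i=h(Py_i)-\alpha/\epsilon+O(\epsilon^c).$$

If $Py_i\in O_j$ with $j\le J$, then $0\le\alpha\le\epsilon$ gives

$$a_i=\epsilon^{q_j-1}\big(h_j(Py_i)+O(\epsilon^c)\big),$$

and $h_j(Py_i)$ is bounded above and away from zero. For small $\epsilon$, the inner indices are thus exactly those belonging to $O_{J+1}$. Two outer indices are paired in (8b) exactly when they belong to the same $O_j$.

Change the unknowns to

$$\widetilde W=PWP^{-1},\qquad\widetilde\beta=\beta+\alpha/\epsilon.$$

By (15), this change and its inverse are uniformly bounded. By Lemma 4(ii), each expression in (8) becomes the residual of a limit equation at the points $Py_i$, with its coefficients and constant term perturbed by $O(\epsilon^c)$.

Hence $(\widetilde W,\widetilde\beta)=(V,0)$ satisfies (8) for small $\epsilon$. The least norm solution therefore exists and is uniformly bounded. From now on $(\widetilde W,\widetilde\beta)$ denotes this solution in the new unknowns. Its residual in the chosen subsystem is $O(\delta)$, so there is $(W_*,\beta_*)\in\mathcal S$ with

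$$\|\widetilde W-W_*\|\le C\delta,\qquad\|\widetilde W\|+\|W_*\|\le C.\tag{16}$$

We now compare the flows. Put $\epsilon'=e^{-\tau}\epsilon$ and $Z(s)=A_\epsilon^{-1}A_{e^{-s}\epsilon}$. Then $Z(0)=I$ and $Z'(s)=-Z(s)V_{e^{-s}\epsilon}$. By (10), (16) and Gronwall's inequality,

$$\|e^{\tau V}Z(\tau)-I\|+\|e^{\tau W_*}e^{-\tau\widetilde W}-I\|\le C'\delta\tau e^{C'\tau}=C'\tau\,\delta^{1-C'/\nu}.\tag{17}$$

Choose $\nu_0>\max\{1/c,C'\}$. For fixed $\nu\ge\nu_0$, the right side tends to zero with $\epsilon$.

The returned map is $A'=A_\epsilon e^{-\tau\widetilde W}P$. Therefore

$$R:=A_{\epsilon'}^{-1}A'=\big(e^{\tau V}Z(\tau)\big)^{-1}\big(e^{\tau V}e^{-\tau W_*}\big)\big(e^{\tau W_*}e^{-\tau\widetilde W}\big)P.$$

Lemma 5, (15) and (17) give $[R^{\pm1}]\le(6+o(1))N^4\le(2N)^4$ for small $\epsilon$. By (9),

$$R^{-1}(\mathbb B)\subset(A')^{-1}K_{\epsilon'}\subset R^{-1}(N\mathbb B).$$

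The left set contains a ball of radius $1/[R]$, and the right set lies in $N[R^{-1}]\mathbb B$. Thus $(A',\epsilon')$ is $\mu_0$-admissible. □

**Theorem 1.** *Let $\psi:\mathbb R^N\to\mathbb R$ be convex and coercive, with $N\ge2$. Let $(A^k,\alpha_k,\epsilon_k)$ be the current triple of Algorithm 1 after $k$ evaluations. For every choice of subgradients, this triple is defined for all large $k$ and satisfies $0\le\alpha_k-\psi^*\le\epsilon_k$. The following statements hold.*

*(i) There are an absolute constant $c_2>0$ and a constant $C$ such that*

$$\epsilon_k\le C\exp\Big(-\frac{c_2k}{N^3\log N}\Big).$$

*(ii) If $\psi$ is tame, there is $\sigma>1$, depending only on $\psi$ and the fixed sample sequence, such that*

$$\epsilon_k\le\exp(-\sigma^k)\qquad\text{for all large }k.$$

*Proof.* The set $K_{1/2}$ is bounded and has nonempty interior. Step 1 therefore ends, by Proposition 3.

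For a certified triple, (6) and (7) show that $A^{-1}K_{\epsilon/2}$ contains a ball of radius $1/4$ and lies in $\kappa\mathbb B$. So $(A,\epsilon/2)$ is $\mu_0$-admissible, and each round at least halves $\epsilon$. Since

$$\sum_{i=1}^r\nu(i)=\sum_{s\ge0}\lfloor r/2^s\rfloor\le2r,$$

the first $r$ rounds use $O(rN^3\log N)$ evaluations. This proves (i).

For (ii), take $p_i$, $\rho$ and $\nu_0$ from Lemma 6. The set of all samples is compact. Hence there is $\nu\ge\nu_0$ such that every sample is within $\rho/(3N)$, point by point, of one of the first $\nu$ samples.

For any certified triple, (15) shows that $(P^{-1}p_1,\dots,P^{-1}p_S)$ is a sample. Since $P$ has Lipschitz constant at most $3N$, one of the first $\nu$ samples satisfies $|Py_i-p_i|\le\rho$ for all $i$.

After finitely many rounds we have $\epsilon\le\epsilon_\nu$. By Lemma 6 and Proposition 3, every later round with $\nu(r)=\nu$ replaces $\epsilon$ by a number at most

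$$\epsilon^{\,1+\nu^{-2}}.$$

Such rounds occur with period $2^\nu$, and the other rounds do not increase $\epsilon$. After $r$ rounds, $\log(1/\epsilon)$ is therefore at least a positive constant times $(1+\nu^{-2})^{r/2^\nu}$. The evaluation count gives (ii). □

**Theorem 2.** *Assume (a)–(c), and fix any $t>0$ and $z\in\mathbb R$. Let $\bar x^k$ be the latest output of Algorithm 2 after $k$ exact minimizations of the MLF. For every choice of minimizers, the algorithm restarts only finitely often, and $\bar x^k$ is defined for all large $k$. The following statements hold.*

*(i) For some constant $C$,*

$$\operatorname{err}(\bar x^k)\le C\exp\Big(-\frac{c_2k}{N^3\log N}\Big).$$

*(ii) If (d) also holds and $X^*$ is the solution set of (1), there is $\sigma>1$ such that*

$$\operatorname{err}(\bar x^k)+\operatorname{dist}(\bar x^k,X^*)\le\exp(-\sigma^k)\qquad\text{for all large }k.$$

*In particular, accuracy $\epsilon$ is reached after $O(\log\log(1/\epsilon))$ minimizations as $\epsilon\downarrow0$.*

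*Proof.* For fixed $b$, Proposition 1(i) shows that $X$ contains all possible minimizers once $M$ is large enough. So $M$ is doubled only finitely often for each $b$. By Proposition 2, $b$ is not doubled once $b\ge1+\zeta^*\|v^*\|_\infty$. Hence there is a last restart.

After it, Algorithm 2 runs Algorithm 1 on one fixed coercive convex function $\psi$. Each evaluation costs one MLF minimization, and (5) holds after every round. Proposition 2 bounds the error by a constant times the certified accuracy. Statement (i) follows from Theorem 1(i).

Under (d), the function $\psi$ is tame, so Theorem 1(ii) applies. By (b), the outputs and $X^*$ lie in a closed ball. On this ball, $\operatorname{err}$ and $\operatorname{dist}(\cdot,X^*)$ are continuous and subanalytic, and they have the same zeros. Lemma 1(iv) gives $\operatorname{dist}(x,X^*)\le C\operatorname{err}(x)^c$ there. Decreasing $\sigma$ absorbs the constants and the work done before the last restart. □

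## 4. Examples

Table 1 lists the field $V$ for five functions on $\mathbb R^2$. We use the displayed rescalings, which differ from those in (9) only by affine maps that are bounded together with their inverses.

| $\psi(w)$ | rescaling of $y$ | $V(y)$ | exponents below 1 |
|---|---|---|---|
| $w_1^2+w_2^2$ | $\epsilon^{1/2}y$ | $y/2$ | none |
| $\lvert w_1\rvert+\lvert w_2\rvert$ | $\epsilon y$ | $y$ | none |
| $\lvert w_1\rvert+w_2^4$ | $(\epsilon y_1,\epsilon^{1/4}y_2)$ | $(y_1,y_2/4)$ | none |
| $w_1^2+(\lvert w_2\rvert-1)_+$ | $(\epsilon^{1/2}y_1,y_2)$ | $(y_1/2,0)$ | $0$ |
| $w_1^4+(\lvert w_2\rvert-w_1)_+$ | $\epsilon^{1/4}y$ | $y/4$ | $1/4$ |

Table 1: Limit fields

In the first row, (12) determines $W$ only up to an infinitesimal rotation. This is the ambiguity handled by Lemma 5. The third function has neither sharp nor quadratic growth, and the fourth has a segment of minimizers.

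The last row explains the need for (8b). Here $h=y_1^4$ on the cone $|y_2|<y_1$, so (12a) gives $W_1=y_1/4$ and says nothing about $W_2$. The outer limit is $h_1=(|y_2|-y_1)_+$. Equation (12b), applied on the two sides of the cone, gives $W=\lambda_1y$. Together they force $W=y/4$.

**Remark 2.** The onset of the fast rate in Theorem 1 cannot be uniform over all tame functions. The lower bound of Nemirovski and Yudin [15], of order $N\log(1/\epsilon)$ evaluations, is attained by piecewise linear functions that depend on $\epsilon$. Theorem 1 shows that no single tame function exhibits this behavior for all small $\epsilon$.

**Remark 3.** Theorem 2 counts every MLF minimization, including those in failed trials. It does not count the work inside a minimization, and it does not assert a Q-rate. No numerical experiments were made, and we make no claim about the practical efficiency of the algorithm in its present form.
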